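# An Eigenvalue Characterization of Honest Statistical Query Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove upper and lower bounds for the honest Statistical Query (SQ) model in terms of one eigenvalue. The spectral dimension $d$ of a finite concept class $\mathcal F$ is the supremum of $1/\lambda$ over the priors for which no single hypothesis is usually accurate, where $\lambda$ is the second eigenvalue of a normalized correlation matrix. Learning $\mathcal F$ to error $\epsilon$ needs a total sample count of $\Omega(d)$, and $O(d\log d\cdot\log|\mathcal F|+1/\epsilon)$ suffices for error $9\epsilon$. This holds for a fixed distribution and for distribution-free learning. It answers a question of Yang [Y05], up to the stated factor.

The result comes from a theorem about every finite statistical problem and every prior, with no assumption on likelihood ratios. For testing one distribution against many, the factor depending on the size of the class disappears. We also show two limits. Distribution-free hardness cannot always be witnessed by a small subclass. For general problems given with a prior on $s$ scenarios, no polynomial-time computable quantity narrows the gap to $(\log s)^{1-\Omega(1)}$, unless NP has randomized quasi-polynomial-time algorithms.

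## 1 Introduction

### 1.1 The Statistical Query Model

In the SQ model of Kearns [K93], a learner sees its data only through estimates of expectations. The errors in these estimates may be chosen by an adversary. Yang [Y01, Y05] studied an *honest* oracle, which averages a boolean query over a requested number of fresh examples. An algorithm is then charged a single quantity, its *total sample count*.

This is the same as learning from one bit per example, a model introduced by Ben-David and Dichterman [BD98]. The honest and adversarial models simulate each other with polynomial overhead [BD98, FGR+17].

### 1.2 Characterizations of the SQ Model

Blum et al. [BFJ+94] characterized weak learning under a fixed distribution by the number of nearly uncorrelated concepts. Yang [Y05] proved a lower bound for arbitrary classes from the eigenvalues of the correlation matrix, against the adversarial oracle. He asked whether such a bound holds for the honest oracle, and whether the eigenvalues also give a matching upper bound.

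Strong learning under a fixed distribution was later characterized up to polynomials by Simon [S07], Szörényi [Sz09] and Feldman [F12]. Feldman [F17a] then treated arbitrary statistical problems, including distribution-free learning. His dimension is defined by an optimization over all query functions, and it determines the honest sample count up to a polynomial. Spectral norms and average correlations [FGR+17] appear there as ways to bound this dimension from below.

### 1.3 Bounds from Interactive Decision Making

The decision-estimation coefficient [FKQR21] gives two-sided bounds for very general interactive problems. Chen and Rakhlin [CR25] developed it for constrained measurements, including statistical queries and local privacy. Their gap is essentially the logarithm of the number of models, as ours will be. Their coefficient is a min-max expression over reference models and distributions on measurements. It leaves open whether an eigenvalue can take its place.

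### 1.4 Our Contributions

Our main result (Theorem 1) concerns any finite family of distributions, any bounded reward and any prior $\mu$. Call a prior a $\lambda$-*expander* if its normalized correlation matrix has second eigenvalue at most $\lambda$. Split $\mu$ into $\lambda$-expanders in the least helpful way, and tell the learner which part the truth came from.

The reward available from this hint cannot be noticeably exceeded with $o(1/\lambda)$ samples. It can be nearly reached with $O(H(\mu)\lambda^{-1}\log\lambda^{-1})$ samples, where $H$ is entropy. Thus every lower bound on the honest sample count, however it was obtained, has an eigenvalue proof that loses only an entropy factor and a logarithm. The algorithm chooses its queries without knowing the reward. It runs in time polynomial in its sample count and in the explicit description of the problem.

Section 4 gives three consequences:

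- a characterization of strong learning, distribution-free or not (Theorem 2);
- a two-sided trade-off between advantage and sample count under label noise, in terms of the centered form of Yang's matrix (Corollary 2);
- a characterization of one-against-many testing with no dependence on the number of alternatives (Theorem 3).

Section 5 explains why the answer has this form. A dimension witnessed by few concepts cannot characterize distribution-free learning (Theorem 4). For general problems with a prior, the entropy factor is close to necessary for *any* efficiently computable quantity, under a worst-case complexity assumption (Theorem 5).

The lower bound is a $\chi^2$ argument of a familiar kind (compare [ACT20]). Asking informative queries until the entropy is spent is also standard [RV14, CR25]. The step that joins them is a converse inequality, Lemma 4. If no boolean query carries information $\iota$, then deleting a small part of the prior leaves an $O(\iota\log(1/\iota))$-expander.

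That step has several precursors. Alon et al. [ACH+10] used Grothendieck's inequality and vertex deletion to pass from discrepancy to eigenvalues, with a polynomial loss. Level-set arguments with a logarithmic loss appear in [BL06, F17b], and for two hypotheses in [BNOP21, PJL24].

### 1.5 Organization of the Rest of the Paper

Section 2 fixes notation and Section 3 proves the main theorem. Section 4 contains the applications, and Section 5 the two limits. Open problems are in Section 6. Appendix A gives the efficient implementation.

## 2 Notations and Definitions

### 2.1 Mathematical Notations

Logarithms are natural unless a base is shown. For a distribution $P$ and a function $h$, we write $Ph$ for the expectation and $\|h\|_P=\sqrt{P(h^2)}$. We write $\mu|S$ for $\mu$ conditioned on $S$.

We use the standard inequality
$$\mathsf{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q))\ge(\sqrt p-\sqrt q)^2.\tag{1}$$
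With the Chernoff bound, it shows that the mean $\hat p$ of $M$ independent $\mathrm{Ber}(p)$ variables satisfies
$$\Pr\left[\,|\sqrt{\hat p}-\sqrt p|\ge t\,\right]\le 2e^{-Mt^2}.\tag{2}$$

### 2.2 Problems and the Honest Oracle

A *problem* has a finite set $\Theta$ of *scenarios*, a distribution $P_\theta$ on a finite set $Z$ for each scenario, a finite set of actions, and a reward $r(\theta,a)\in[0,1]$. In concept learning, $Z$ consists of labeled examples and the actions are hypotheses.

**Definition 1 (Honest SQ-Oracle [Y01])** *In scenario $\theta$, a query is a function $g:Z\to\{0,1\}$ with a positive integer $M$. The reply is the average of $g$ on $M$ fresh independent samples from $P_\theta$. The* total sample count *is the sum of the $M$'s.*

A query with count $M$ can be replaced by $M$ queries with count one, so we usually take $M=1$. Algorithms may be adaptive and randomized.

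A *prior* is a distribution $\mu$ on $\Theta$. Let $\mathsf{OPT}_\mu(N)$ be the largest expected reward of an algorithm with total sample count at most $N$, when $\theta\sim\mu$. The reward available without queries is
$$v(\mu)=\max_a E_\mu[r(\theta,a)].$$

### 2.3 The Normalized Correlation Matrix

Given a prior $\mu$, put $\nu=\sum_\theta\mu(\theta)P_\theta$. We ignore scenarios and points of probability zero.

**Definition 2 (Normalized Correlation Matrix)** *Let*
$$\mathcal C_{\theta\theta'}=\sqrt{\mu(\theta)\mu(\theta')}\ \sum_z\frac{P_\theta(z)P_{\theta'}(z)}{\nu(z)}.$$
*We write $\lambda(\mu)$ for its second largest eigenvalue, and set $\lambda(\mu)=0$ for a point mass. The prior is a* $\lambda$-expander *if $\lambda(\mu)\le\lambda$.*

The nonzero eigenvalues of $\mathcal C$ are the squared nonzero singular values of the map $h\mapsto(P_\theta h)_\theta$ from $L^2(\nu)$ to $L^2(\mu)$. This map is a contraction that fixes constants and preserves means. Hence $\lambda(\mu)$ is the least nonnegative number such that
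$$\mathrm{Var}_\mu(P_\theta h)\le\lambda(\mu)\,\mathrm{Var}_\nu(h)\qquad\text{for all }h:Z\to\mathbb R.\tag{3}$$
In other words, it is the squared maximal correlation between the scenario and one sample.

## 3 The Main Theorem: Arbitrary Problems

**Definition 3 (Spectral Value)** *Let $V_\mu(\lambda)$ be the infimum of $\sum_i w_i\,v(\mu_i)$ over all ways of writing $\mu$ as a finite convex combination $\sum_i w_i\mu_i$ of $\lambda$-expanders.*

Such combinations exist, since point masses are expanders.

**Theorem 1** *There is an absolute constant $C$ such that the following hold for every problem, prior $\mu$, $\lambda\in(0,1]$ and $\gamma\in(0,1/2]$.*

*(a) For every $N$,*
$$\mathsf{OPT}_\mu(N)\le V_\mu(\lambda)+\sqrt{N\lambda}.$$

*(b) If $N\ge C\,H(\mu)\log(e/\gamma\lambda)/(\gamma^2\lambda)$, then*
$$\mathsf{OPT}_\mu(N)\ge V_\mu(\lambda)-2\gamma.$$

*The queries of the algorithm in (b) do not depend on the reward. With $3\gamma$ in place of $2\gamma$, it can be run in randomized time polynomial in $N$, $1/(\gamma\lambda)$ and the size of the rational tables $\mu(\theta)$, $P_\theta(z)$, $r(\theta,a)$.*

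The proof has three steps.

1. On an expander, the replies are almost independent of the scenario.
2. A prior with no informative query is close to an expander.
3. Informative queries can be found only for a limited time.

### 3.1 Expanders Are Hard

**Lemma 1** *For every prior, $\mathsf{OPT}_\mu(N)\le v(\mu)+\sqrt{N\lambda(\mu)}$.*

**Proof:** Fix the coins of the algorithm. Consider a reference run in which every sample is drawn from $\nu$, and write $E_0$ for expectation in this run. Let $L_k$ be the likelihood ratio of the first $k$ replies in scenario $\theta$ against the reference run.

We have $L_k=L_{k-1}(1+\xi_k)$ with $\xi_k\ge-1$. Given the past, in the reference run, $\xi_k$ has mean zero and second moment
$$\frac{(P_\theta g-\nu g)^2}{\nu g\,(1-\nu g)},$$
where $g$ is the current query. If $\nu g\in\{0,1\}$, take $\xi_k=0$. By (3), the $\mu$-average of this second moment is at most $\lambda(\mu)$ for every past.

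Let $\phi(x)=\max(1-x,0)^2$. For $x\ge0$ and $\xi\ge-1$,
$$\phi(x(1+\xi))\le\phi(x)+\phi'(x)\,x\xi+\xi^2.$$
For $x\le1$ this holds because $\phi'$ is 2-Lipschitz. For $x>1$ the left side is at most $\phi(1+\xi)\le\xi^2$.

The reference run does not depend on $\theta$, so summing over $k$ gives $E_\mu E_0\,\phi(L_N)\le N\lambda(\mu)$. The statistical distance between the real and reference transcripts is $E_0\max(1-L_N,0)$. Its $\mu$-average is therefore at most $\sqrt{N\lambda(\mu)}$. In the reference run the action is independent of $\theta$ and earns at most $v(\mu)$. ■

### 3.2 From Real Functions to Boolean Queries

Fix a prior $\mu$. We measure a query by
$$J(g)=E_\mu\left(\sqrt{P_\theta g}-\sqrt{\nu g}\right)^2.$$
By (1), this is at most the mutual information between the scenario and the reply.

Put $\kappa(\iota)=\iota\log(e/\iota)$, which is increasing and concave on $(0,1]$. The *level queries* of a real function $h$ are the indicators of $\{h>t\}$ and $\{h<-t\}$ for $t\ge0$.

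**Lemma 2** *If every level query of $h$ has $J\le\iota$, where $\iota\in(0,1]$, then*
$$E_\mu|P_\theta h-\nu h|\le\sqrt{20\,\kappa(\iota)}\ \|h\|_\nu.$$

**Proof:** Let $g$ be a level query and $p=\nu g$. Factoring the difference of squares and using Cauchy–Schwarz gives $E_\mu|P_\theta g-p|\le2\sqrt{\iota p}$. We also have $E_\mu|P_\theta g-p|\le2p$.

Suppose first that $h\ge0$ and $\|h\|_\nu=1$. Let $p(t)=\nu(h>t)$, so that $\int_0^\infty2t\,p(t)\,dt=1$. Write $h$ as the integral of its level queries, and put $b=\iota^{-1/2}$. Then
$$E_\mu|P_\theta h-\nu h|\le 2\sqrt\iota+2\sqrt\iota\int_1^b\sqrt{p(t)}\,dt+\int_b^\infty2p(t)\,dt.$$
The first integral is at most
$$\left(\int_1^b t\,p(t)\,dt\right)^{1/2}\left(\int_1^b\frac{dt}t\right)^{1/2}\le\frac12\sqrt{\log(1/\iota)}.$$
The second is at most $1/b$. So the total is at most $\sqrt\iota\,(3+\sqrt{\log(1/\iota)})\le\sqrt{10\,\kappa(\iota)}$.

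For general $h$, apply this to its positive and negative parts. Their norms sum to at most $\sqrt2\,\|h\|_\nu$. ■

### 3.3 Trimming a Prior

The absence of informative queries does not by itself make $\lambda(\mu)$ small. One very rare scenario with a support of its own already forces $\lambda(\mu)=1$. So some scenarios must be deleted. Deletion changes $\nu$, however, and may expose points that the deleted scenarios used to conceal. The next lemma controls both effects.

Work in $L^2(\nu)$ and put $a_\theta=P_\theta/\nu-1$, so that $\langle a_\theta,h\rangle=P_\theta h-\nu h$. Define
$$\omega=\max_K\ E_\mu\sqrt{\langle a_\theta,Ka_\theta\rangle},\tag{4}$$
where $K$ ranges over positive semidefinite operators of trace one. Taking $K$ of rank one shows
$$E_\mu|\langle a_\theta,h\rangle|\le\omega\,\|h\|_\nu.\tag{5}$$

**Lemma 3 (Trimming)** *For every $\gamma\in(0,1/2]$ there is a set $S$ with $\mu(S)\ge1-\gamma$ and $\lambda(\mu|S)\le40\,\omega^2/\gamma$.*

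**Proof:** If $\omega=0$, all the $P_\theta$ coincide and $\lambda(\mu)=0$. Assume $\omega>0$.

*First deletion.* This is the change of density behind the little Grothendieck theorem (see [P12]). Let $K$ attain (4), and put $s_\theta=\sqrt{\langle a_\theta,Ka_\theta\rangle}$. For a unit vector $h$, move $K$ along the segment towards the projection onto $h$. The right derivative of the objective cannot be positive. Hence $\langle a_\theta,h\rangle=0$ whenever $s_\theta=0$, and
$$E_\mu\frac{\langle a_\theta,h\rangle^2}{s_\theta}\le E_\mu s_\theta=\omega,$$
with $0/0=0$. Let $S_0=\{\theta:s_\theta\le2\omega/\gamma\}$. By Markov's inequality $\mu(S_0)\ge1-\gamma/2$, and for every $h$,
$$\sum_{\theta\in S_0}\mu(\theta)\langle a_\theta,h\rangle^2\le\frac{2\omega^2}\gamma\|h\|_\nu^2.\tag{6}$$

*Second deletion.* For a set $S$ of scenarios, put
$$\nu_S=\sum_{\theta\in S}\mu(\theta)P_\theta,\qquad B(S)=\{z:\nu_S(z)<\nu(z)/4\}.$$
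Suppose $\mu(S)\ge1/2$ and $B=B(S)$. Applying (5) to the indicator of $B$ gives
$$\frac{\nu(B)}4\le\mu(S)\nu(B)-\nu_S(B)\le E_\mu|P_\theta(B)-\nu(B)|\le\omega\sqrt{\nu(B)}.$$
Thus $\nu(B)\le16\omega^2$. Now define
$$S_{i+1}=\{\theta\in S_0: P_\theta(B(S_i))\le32\omega^2/\gamma\}.$$
If $\mu(S_i)\ge1-\gamma$, then $E_\mu P_\theta(B(S_i))\le16\omega^2$, and Markov's inequality gives $\mu(S_{i+1})\ge1-\gamma$. By induction the sets $S_i$ decrease and the sets $B(S_i)$ increase. They stabilize at some $S$ and $B=B(S)$.

*The eigenvalue.* Let $\mu'=\mu|S$, whose mixture is $\nu'=\nu_S/\mu(S)$. Split any $h$ as $h_1+h_2$, with $h_1$ supported outside $B$ and $h_2$ inside $B$. Outside $B$ we have $\nu\le4\nu_S$, so (6) gives
$$\mathrm{Var}_{\mu'}(P_\theta h_1)\le E_{\mu'}\langle a_\theta,h_1\rangle^2\le\frac{8\omega^2}\gamma\|h_1\|_{\nu'}^2.$$
By Cauchy–Schwarz and the definition of $S$,
$$\mathrm{Var}_{\mu'}(P_\theta h_2)\le E_{\mu'}\left[P_\theta(B)\,P_\theta(h_2^2)\right]\le\frac{32\omega^2}\gamma\|h_2\|_{\nu'}^2.$$
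Adding the standard deviations and using Cauchy–Schwarz again gives
$$\mathrm{Var}_{\mu'}(P_\theta h)\le\frac{40\omega^2}\gamma\|h\|_{\nu'}^2.$$
Apply this to functions of $\nu'$-mean zero and use (3). ■

**Lemma 4 (Converse Inequality)** *Suppose every query has $J\le\iota$, where $\iota\in(0,1]$. For every $\gamma\in(0,1/2]$ there is a set $S$ with $\mu(S)\ge1-\gamma$ and*
$$\lambda(\mu|S)\le1280\,\kappa(\iota)/\gamma.$$

**Proof:** Let $h$ be a centered Gaussian vector in $L^2(\nu)$ whose covariance attains (4). Then $E_hE_\mu|\langle a_\theta,h\rangle|=\sqrt{2/\pi}\,\omega$ and $E_h\|h\|_\nu\le1$. Lemma 2 gives $\omega^2\le10\pi\,\kappa(\iota)\le32\,\kappa(\iota)$. Now apply Lemma 3. ■

### 3.4 Reaching an Expander

For distribution-free learning, we must allow the scenario to describe the source only partly. Let $(\theta,P)$ be a random pair with finite support, where $\theta\sim\mu$ and the samples are drawn from $P$. After a history $\sigma$ of queries and replies, let $\mu_\sigma$ be the conditional law of $\theta$. We compute $J$ and $\lambda$ for $\mu_\sigma$ using the distributions
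$$P_{\theta,\sigma}=E[P\mid\theta,\sigma].$$
In Theorem 1 these are just the $P_\theta$.

**Lemma 5** *Let $N$ be as in Theorem 1(b). There is an algorithm with total sample count at most $N$ whose final history $\sigma$ has the following property with probability at least $1-\gamma$: some set $S$ satisfies $\mu_\sigma(S)\ge1-\gamma$ and $\lambda(\mu_\sigma|S)\le\lambda$.*

**Proof:** The case $H(\mu)=0$ is trivial. Otherwise, put $\iota_0=c\gamma\lambda/\log(e/\gamma\lambda)$. For a small enough absolute constant $c$,
$$\kappa(\iota_0)\le c\,(2+\log(1/c))\,\gamma\lambda\le10^{-6}\gamma\lambda.\tag{7}$$
As long as the current posterior has a query with $J\ge\iota_0$, the algorithm asks one, up to a total of $N$.

Given $\theta$ and $\sigma$, the reply to $g$ is $\mathrm{Ber}(P_{\theta,\sigma}g)$, because the sample is fresh. By (1), each reply has conditional mutual information at least $\iota_0$ with $\theta$. The chain rule gives
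$$\iota_0\cdot E[\text{number of queries}]\le H(\mu).$$
With $C=1/c$, the algorithm therefore uses all $N$ queries with probability at most $\gamma$. If it stops earlier, Lemma 4 and (7) supply $S$. ■

### 3.5 Proof of Theorem 1

**Proof:** For (a), take any decomposition of $\mu$ into $\lambda$-expanders. The reward of a fixed algorithm is linear in the prior, so we may apply Lemma 1 to each part.

For (b), run the algorithm of Lemma 5 and choose the best action for the final posterior. If history $\sigma$ has probability $w_\sigma$, then $\mu=\sum_\sigma w_\sigma\mu_\sigma$, and the algorithm earns $R=\sum_\sigma w_\sigma v(\mu_\sigma)$.

We refine this decomposition. When $\sigma$ has the property in Lemma 5, split $\mu_\sigma$ into $\mu_\sigma|S$ and point masses. Otherwise, split it entirely into point masses. Every part is now a $\lambda$-expander, and the point masses split off have total weight at most $2\gamma$. Rewards are nonnegative, so $\mu_\sigma(S)\,v(\mu_\sigma|S)\le v(\mu_\sigma)$. Hence $V_\mu(\lambda)\le R+2\gamma$.

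The running time is treated in Appendix A. ■

### 3.6 Remarks

Setting $\lambda=\gamma^2/N$ in both parts shows that one protocol competes with all others at once.

**Corollary 1** *For every family $(P_\theta)$, prior $\mu$, $N\ge1$ and $\gamma\in(0,1/2]$, there is a query strategy with total sample count $\lceil O(\gamma^{-4}H(\mu)N\log(N/\gamma))\rceil$ with the following property. For every reward function, its transcript suffices to earn $\mathsf{OPT}_\mu(N)-3\gamma$.*

Theorem 1 also has a worst-case form. By the minimax theorem, the best reward guaranteed in every scenario is $\min_\mu\mathsf{OPT}_\mu(N)$. This quantity obeys (a) and (b), with $\log|\Theta|$ in place of $H(\mu)$ and with
$$\inf_\mu V_\mu(\lambda)=\inf\{v(\mu):\lambda(\mu)\le\lambda\}\tag{8}$$
in place of $V_\mu(\lambda)$.

The factor $\log(1/\lambda)$ corresponds to a known loss. Restricting to one bit per sample can cost a logarithmic factor even for two scenarios [PJL24, KPJ25].

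## 4 Applications

### 4.1 Strong Learning

Let $\mathcal F$ be a class of functions from a finite set $X$ to $\{-1,+1\}$. Let $\mathcal D$ be a convex set of distributions on $X$. It may contain one distribution, or all of them. Hypotheses are arbitrary boolean functions, and $\mathrm{err}_{f,D}(h)=\Pr_D[h\ne f]$.

Let $N(\epsilon)$ be the least total sample count that achieves error at most $\epsilon$ with probability at least $2/3$, for every $f\in\mathcal F$ and $D\in\mathcal D$.

A *learning prior* is a distribution $\mu$ on $\mathcal F$ together with one $D_f\in\mathcal D$ for each concept. Here $P_f$ is the law of $(x,f(x))$ with $x\sim D_f$. The prior is $\epsilon$-*spread* if
$$\mu\{f:\mathrm{err}_{f,D_f}(h)\le\epsilon\}\le1/2\qquad\text{for every }h.$$

**Definition 4 (Spectral Dimension)** *$\mathsf{SP\text{-}DIM}(\mathcal F,\mathcal D,\epsilon)$ is the supremum of $1/\lambda(\mu)$ over $\epsilon$-spread learning priors. It is zero if there are none.*

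**Theorem 2** *Let $0<\epsilon<1/2$ and $d=\mathsf{SP\text{-}DIM}(\mathcal F,\mathcal D,\epsilon)$. Then*
$$N(\epsilon)\ge\frac d{36},\qquad N(9\epsilon)=O\!\left((d+1)\log(d+2)\log|\mathcal F|+\frac1\epsilon\right).$$

**Proof:** Give reward one for error at most $\epsilon$, and zero otherwise. A spread prior has $v(\mu)\le1/2$. By Lemma 1, success probability $2/3$ requires $\sqrt{N\lambda(\mu)}\ge1/6$. This proves the lower bound. In particular $d$ is finite, since a finite class can be learned by estimating the error of every concept.

For the upper bound, take any finitely supported distribution on pairs $(f,D)$. Apply Lemma 5 with $\theta=f$, $\gamma=1/6$ and $\lambda=1/(d+1)$. Only the entropy of $f$ is charged, and it is at most $\log|\mathcal F|$.

By convexity, $D_f=E[D\mid f,\sigma]$ belongs to $\mathcal D$. So whenever the lemma supplies $S$, the prior $\mu_\sigma|S$ is a learning prior. Its eigenvalue is at most $1/(d+1)$, so it is not spread. Choose $h$ with $\mathrm{err}_{f,D_f}(h)\le\epsilon$ for more than half of $\mu_\sigma|S$.

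Error is linear in the distribution. For each such $f$, Markov's inequality gives $\mathrm{err}_{f,D}(h)\le4\epsilon$ with probability at least $3/4$, conditioned on $f$ and $\sigma$. The overall success probability is at least $(5/6)^2\cdot\frac12\cdot\frac34>\frac14$.

There are finitely many deterministic algorithms with the given sample count. The minimax theorem therefore gives a randomized one that has error at most $4\epsilon$ with probability at least $1/4$, for every $(f,D)$.

Run it eight times. Estimate the error of each hypothesis with $\lceil18/\epsilon\rceil$ samples, and return the best. Some run succeeds except with probability $(3/4)^8$. By (2), all the square roots of the errors are estimated within $\sqrt\epsilon/2$, except with probability $16e^{-4.5}$. These probabilities sum to less than $1/3$. Otherwise the returned hypothesis has error at most $(2\sqrt\epsilon+\sqrt\epsilon)^2=9\epsilon$. ■

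Theorem 2 bounds samples, not time. By the simulations of [BD98, FGR+17], the spectral dimension also characterizes learnability with polynomially many adversarial queries of inverse-polynomial tolerance, provided $\log|\mathcal F|$ is polynomial.

### 4.2 A Fixed Distribution

Fix $D$, and flip each label independently with a known probability $\eta<1/2$. Put $\rho=1-2\eta$. For a prior $\mu$ on $\mathcal F$, let $m=E_\mu f$. Then $P_f(x,y)=D(x)(1+\rho yf(x))/2$.

Summing over $y$ in Definition 2 and removing the top eigenvector shows that $\lambda(\mu)$ is the largest eigenvalue of
$$\sqrt{\mu(f)\mu(f')}\ E_D\!\left[\frac{\rho^2\,(f-m)(f'-m)}{1-\rho^2m^2}\right],\tag{9}$$
with $0/0=0$. For $\rho=1$, Theorem 1 with this matrix gives an eigenvalue bound for arbitrary classes against the noiseless honest oracle, together with its converse.

With enough noise the denominator can be ignored. Let $\lambda^c(\mu)$ be the largest eigenvalue of the centered correlation matrix $\sqrt{\mu(f)\mu(f')}\,\langle f-m,f'-m\rangle_D$, and put
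$$\xi(\beta)=\inf\{E_D|m|:\lambda^c(\mu)\le\beta\}.$$
The *advantage* of a learner is the minimum over $f$ of $E\langle f,h\rangle_D$, where $h$ is its output.

**Corollary 2** *Let $\eta\in[1/4,1/2)$, $\beta\in(0,1]$ and $\gamma\in(0,1/2]$. Every learner with total sample count $N$ has advantage at most $\xi(\beta)+3\rho\sqrt{\beta N}$. Advantage $\xi(\beta)-4\gamma$ is achievable with total sample count*
$$O\!\left(\frac{\log|\mathcal F|\cdot\log(e/\gamma\rho^2\beta)}{\gamma^2\rho^2\beta}\right).$$

**Proof:** Use the reward $(1+\langle f,h\rangle_D)/2$, for which $v(\mu)=(1+E_D|m|)/2$. The denominator in (9) lies in $[3/4,1]$, so $\rho^2\lambda^c\le\lambda\le\frac43\rho^2\lambda^c$. Apply the worst-case form (8) of Theorem 1. ■

### 4.3 Testing One Distribution Against Many

Let $Q$ be a null distribution, and let $(P_\theta)$ be finitely many alternatives different from $Q$. A test must decide whether the source is $Q$, with success probability at least $5/6$ in every scenario. Let $d$ be the supremum of $1/\lambda(\mu)$ over priors that give $Q$ a mass in $[1/2,2/3]$.

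**Theorem 3** *Every test has total sample count at least $d/36$. There is a randomized non-adaptive test with total sample count $O(d\log^4(2d))$.*

**Proof:** These priors have $v(\mu)\le2/3$, so the lower bound follows from Lemma 1.

Put $\Delta_\theta(g)=(\sqrt{P_\theta g}-\sqrt{Qg})^2$. Take any prior $\pi$ on the alternatives, and let $\mu$ be the equal mixture of $\pi$ and the null. Every $S$ with $\mu(S)\ge3/4$ contains the null, whose conditional mass lies in $[1/2,2/3]$. Hence $\lambda(\mu|S)\ge1/d$. By Lemma 4 with $\gamma=1/4$, some query has
$$J(g)\ge\iota:=\frac{c'}{d\log(2d)},$$
where $c'>0$ is an absolute constant.

The function $p\mapsto(\sqrt p-\sqrt{Qg})^2$ is convex. With the triangle inequality, this gives $J(g)\le4E_\mu\Delta_\theta(g)=2E_\pi\Delta_\theta(g)$. By the minimax theorem, there is a distribution on queries with $E_g\Delta_\theta(g)\ge\iota/2$ for every alternative.

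Let $\ell=\lceil\log_2(4/\iota)\rceil$. Values of $\Delta_\theta$ up to $2^{-\ell}$ contribute at most $\iota/4$ to this mean. So for each $\theta$, some $j\in\{1,\dots,\ell\}$ has
$$\Pr_g[\Delta_\theta(g)>2^{-j}]\ge\frac{\iota\,2^j}{8\ell}.$$

For each $j$, draw $n_j=\lceil24\ell/(\iota2^j)\rceil$ queries, and let $n=\sum_jn_j$. Ask each query of level $j$ with count $\lceil2^{j+2}\log(20n)\rceil$. Reject the null if some reply $\hat p$ of level $j$ has $|\sqrt{\hat p}-\sqrt{Qg}|\ge2^{-j/2}/2$.

By (2), with probability at least $0.9$ every $\sqrt{\hat p}$ is closer than this threshold to its true value. Under an alternative, a query with $\Delta_\theta(g)>2^{-j}$ is drawn at the appropriate level except with probability $e^{-3}$. The error is therefore below $1/6$. The total count is $O(\ell^2\iota^{-1}\log n)=O(d\log^4(2d))$. ■

## 5 The Limits of a Characterization

### 5.1 Why Counting Concepts Does Not Work

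The dimensions in [BFJ+94, Y05, Sz09] certify hardness by exhibiting a small subclass that is already hard. We show that distribution-free learning has no such certificates in general. In this subsection $\mathcal D$ contains all distributions.

**Lemma 6** *Suppose there are vectors $w_f$ and $\varphi(x)$ of norm at most one with $f(x)\langle w_f,\varphi(x)\rangle\ge\beta>0$ for all $f$ and $x$. Then $\mathsf{SP\text{-}DIM}(\mathcal F,\mathcal D,\epsilon)\le1/(\epsilon\beta^2)$.*

**Proof:** Take an $\epsilon$-spread prior. Let $a(x)=\min_y\nu(x,y)$ and $A=\sum_xa(x)$. Then $A$ is the mean error of predicting the likelier label, so $A\ge\epsilon/2$.

Define the vector-valued function $G(x,y)=y\,\varphi(x)\,a(x)/\nu(x,y)$. It satisfies $\nu G=0$ and $\nu\|G\|^2\le2A$. The margin condition, and (3) applied to each coordinate, give
$$2A\beta\le E_\mu\langle w_f,P_fG\rangle\le\sqrt{2A\,\lambda(\mu)}.$$
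So $\lambda(\mu)\ge2A\beta^2\ge\epsilon\beta^2$. ■

We use the graphs of Lubotzky, Phillips and Sarnak [LPS88]. Let $q>p$ be primes congruent to 1 modulo 4, with $p$ a quadratic non-residue modulo $q$. There is a $(p+1)$-regular bipartite graph with $n=q(q^2-1)/2$ vertices on each side. Its nontrivial singular values are at most $2\sqrt p$, and its girth is at least $\log_pn$. Locally sparse graphs were used for a similar purpose in communication complexity [HHH22].

Let $X$ be the right side of the graph. For each left vertex $u$, let $f_u$ be $+1$ exactly on the neighbors of $u$.

**Theorem 4** *For $p>32$, this class of $n$ concepts has $N(1/4)\ge p/144$. Yet every subclass of $k<n^{1/(2\log_2p)}/(p+2)$ concepts has spectral dimension at most $52/\epsilon$ for every $\epsilon$. Such a subclass is learnable to any constant error with $O(\log 2k)$ samples.*

**Proof:** Let $\mu$ be uniform. Let $D_{f_u}$ put half of its mass uniformly on the neighbors of $u$, and half uniformly on the non-neighbors. Then $\nu$ is uniform on $X\times\{-1,+1\}$.

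On functions of mean zero, averaging over neighbors has norm at most $2/\sqrt p$. So does averaging over non-neighbors, since $n\ge2(p+1)$. By (3), $\lambda(\mu)\le4/p$.

The error of any hypothesis has mean $1/2$ and, again by (3), variance at most $1/p$. By Chebyshev's inequality it is at most $1/4$ with probability at most $16/p<1/2$. The prior is thus $1/4$-spread, and Theorem 2 gives the lower bound.

Now take $k$ concepts. With their neighbors they span at most $k(p+2)$ vertices. A bipartite graph of minimum degree three and girth $g$ has at least $2^{g/2}$ vertices. So every subgraph of this graph has a vertex of degree at most two. Removing such vertices in turn orients the edges with out-degree at most two.

Take orthonormal vectors indexed by the vertices, and one more, $e_0$. Put
$$\varphi(x)=e_0+e_x+\sum_{x\to u}e_u,\qquad w_u=-e_0+2e_u+2\sum_{u\to x}e_x.$$
Then $\langle w_u,\varphi(x)\rangle=f_u(x)$, $\|\varphi(x)\|^2\le4$ and $\|w_u\|^2\le13$. After rescaling, Lemma 6 applies with $\beta^2=1/52$. Theorem 2 gives the last claim. ■

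For fixed $p$, the allowed $k$ is unbounded as $n$ grows. One can also choose $\log n=\Theta(\log^3p)$, using Linnik's theorem. Then the class needs a number of samples superpolynomial in $\log|\mathcal F|$, while all subclasses up to a size $p^{\Omega(\log p)}$ are easy.

### 5.2 The Entropy Factor

Consider a problem with $s$ scenarios and a prior. We can simulate the efficient algorithm of Theorem 1, with suitable constants $\lambda$ and $\gamma$, and estimate its reward. This distinguishes
$$\mathsf{OPT}_\mu(36)\ge0.95\qquad\text{from}\qquad\mathsf{OPT}_\mu(C'\log s)\le0.55$$
in randomized polynomial time, for an absolute constant $C'$. The next theorem shows that $\log s$ is nearly the best possible.

**Theorem 5** *Fix $\zeta\in(0,1)$, and assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$. No randomized polynomial-time algorithm, given the tables of a two-action problem with $s$ scenarios and a prior $\mu$, distinguishes*
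$$\mathsf{OPT}_\mu(36)\ge0.95\qquad\textit{from}\qquad\mathsf{OPT}_\mu\big((\log s)^{1-\zeta}\big)\le0.55.$$

We need two published results.

**Lemma 7 ([HKLT19])** *For every constant $c$ there is a randomized polynomial-time reduction from 3SAT to systems of equations over $\mathbb F_2$, each involving one to three variables, with the following property. Write $n$ for the size of the system. For a satisfiable formula, some assignment satisfies a $1-(\log n)^{-c}$ fraction of the equations. For an unsatisfiable formula, none satisfies more than $3/4$ of them.*

**Lemma 8 (Parallel Repetition, [R98])** *If a two-prover game has answer sets of constant size and value at most $11/12$, then its $t$-fold parallel repetition has value $2^{-\Omega(t)}$.*

**Proof: (of Theorem 5)** We turn the Hadamard-code test of Khot [Kh01] into a statistical problem. Choose $c$ with $(1+1/c)(1-\zeta)<1$. Take a system from Lemma 7 with exponent $c+1$, and let $t=\lceil(\log n)^c\rceil$.

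Draw a list $U$ of $t$ independent random equations, with right-hand sides $b\in\mathbb F_2^t$. A *slot* is an occurrence of a variable in $U$. Choose a random slot in each equation, and let $W$ be the list of the chosen variables.

Define two linear maps from $\mathbb F_2^t$ to vectors indexed by the slots. The map $L$ puts coordinate $i$ in the chosen slot of equation $i$, and zero in its other slots. The map $R$ puts coordinate $i$ in every slot of equation $i$.

Draw uniform $\alpha,\delta\in\mathbb F_2^t$ and a uniform vector $\beta$ on the slots. The scenario is the tuple of all these choices, and $\mu$ is its law. A sample is a uniformly random one of the three *views*
$$(1,W,\alpha),\qquad(2,U,\beta),\qquad(3,U,\beta+L\alpha+R\delta).$$
The reward is one for guessing the bit $\delta\cdot b$, and zero otherwise.

We have $\log s=O(t\log n)$. So the tables can be written in quasi-polynomial time, and $(\log s)^{1-\zeta}=o(t)$.

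*The satisfiable case.* Let $x$ be the good assignment. Associate the bit $\alpha\cdot x_W$ with a view of type 1, and the bit $\beta'\cdot x_U$ with a view $(j,U,\beta')$ of type 2 or 3. The three bits sum to $\delta\cdot R^Tx_U$. This equals $\delta\cdot b$ when all $t$ equations hold, which has probability $1-o(1)$.

For each $j$, ask twelve times whether the sample has type $j$ and bit one. This recovers all three bits except with probability $3(2/3)^{12}<0.03$. So $\mathsf{OPT}_\mu(36)\ge0.95$ for large $n$.

*The unsatisfiable case.* Consider the game in which one prover must satisfy a random equation, and the other must agree with it on a random variable of that equation. Its value is at most $1-\frac14\cdot\frac13$.

Let $A,B,C$ be $[0,1]$-valued functions of the three views respectively. For fixed $U$ and $W$, expand each in its last argument. Averaging over $\alpha,\beta,\delta$ gives
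$$E\left[(-1)^{\delta\cdot b}ABC\right]=E_{U,W}\sum_{y:\,R^Ty=b}\hat A_W(L^Ty)\,\hat B_U(y)\,\hat C_U(y).$$
By Cauchy–Schwarz and Parseval's identity, the square of this is at most
$$E_{U,W}\sum_{y:\,R^Ty=b}\hat A_W(L^Ty)^2\,\hat B_U(y)^2.$$
In the repeated game, let one prover answer $y$ with probability $\hat B_U(y)^2$, and let the other answer $u$ with probability $\hat A_W(u)^2$. Any remaining probability is used arbitrarily. They win with at least the displayed probability. By Lemma 8,
$$\left|E\left[(-1)^{\delta\cdot b}ABC\right]\right|\le2^{-\Omega(t)}.\tag{10}$$

Now take an algorithm with $N$ one-bit queries. Fix its coins and the types of its $N$ samples, all of which are independent of the scenario. The indicator of each of the at most $2^N$ transcripts is then a product $ABC$. By (10), the algorithm succeeds with probability at most $1/2+2^{N-\Omega(t)}$. This is below $0.55$ when $N=o(t)$ and $n$ is large. ■

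Theorem 5 concerns general problems supplied with a prior. We do not prove the corresponding hardness for the worst-case quantity $N(\epsilon)$ of Theorem 2.

## 6 Conclusion and Future Work

Up to an entropy factor and a logarithm, a problem is hard for the honest oracle exactly when it contains an expander on which guessing fails. For concept classes this gives an upper bound from eigenvalues, as sought in [Y05], including in the distribution-free setting. Three questions remain.

- **The Gap for Concept Classes.** Can $N(\epsilon)$ be approximated in polynomial time within a factor much smaller than $\log|\mathcal F|$ when the distribution is fixed?
- **Finding the Hardest Prior.** Our algorithm is efficient for a given prior. Can the distribution-free spectral dimension be approximated in polynomial time from the table of $\mathcal F$?
- **More Bits per Example.** Is there an equally explicit quantity that governs queries returning several bits?

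## References

[ACH+10] N. Alon, A. Coja-Oghlan, H. Hàn, M. Kang, V. Rödl and M. Schacht, *Quasi-Randomness and Algorithmic Regularity for Graphs with General Degree Distributions*, SIAM J. Computing, 2010.

[ACT20] J. Acharya, C. Canonne and H. Tyagi, *Inference under Information Constraints I: Lower Bounds from Chi-Square Contraction*, IEEE Trans. Information Theory, 2020.

[BD98] S. Ben-David and E. Dichterman, *Learning with Restricted Focus of Attention*, JCSS, 1998.

[BFJ+94] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich, *Weakly Learning DNF and Characterizing Statistical Query Learning Using Fourier Analysis*, STOC 1994.

[BL06] Y. Bilu and N. Linial, *Lifts, Discrepancy and Nearly Optimal Spectral Gap*, Combinatorica, 2006.

[BNOP21] A. Bhatt, B. Nazer, O. Ordentlich and Y. Polyanskiy, *Information-Distilling Quantizers*, IEEE Trans. Information Theory, 2021.

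[CR25] F. Chen and A. Rakhlin, *Decision Making in Changing Environments: Robustness, Query-Based Learning, and Differential Privacy*, arXiv:2501.14928, 2025.

[F12] V. Feldman, *A Complete Characterization of Statistical Query Learning with Applications to Evolvability*, JCSS, 2012.

[F17a] V. Feldman, *A General Characterization of the Statistical Query Complexity*, COLT 2017.

[F17b] V. Feldman, *Dealing with Range Anxiety in Mean Estimation via Statistical Queries*, ALT 2017.

[FGR+17] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao, *Statistical Algorithms and a Lower Bound for Detecting Planted Cliques*, J. ACM, 2017.

[FKQR21] D. Foster, S. Kakade, J. Qian and A. Rakhlin, *The Statistical Complexity of Interactive Decision Making*, arXiv:2112.13487, 2021.

[HHH22] L. Hambardzumyan, H. Hatami and P. Hatami, *A Counter-Example to the Probabilistic Universal Graph Conjecture via Randomized Communication Complexity*, Discrete Applied Mathematics, 2022.

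[HKLT19] P. Harsha, S. Khot, E. Lee and D. Thiruvenkatachari, *Improved 3LIN Hardness via Linear Label Cover*, APPROX 2019.

[K93] M. Kearns, *Efficient Noise-Tolerant Learning from Statistical Queries*, STOC 1993.

[Kh01] S. Khot, *Improved Inapproximability Results for MaxClique, Chromatic Number and Approximate Graph Coloring*, FOCS 2001.

[KPJ25] H. Kazemi, A. Pensia and V. Jog, *The Sample Complexity of Distributed Simple Binary Hypothesis Testing under Information Constraints*, COLT 2025.

[LPS88] A. Lubotzky, R. Phillips and P. Sarnak, *Ramanujan Graphs*, Combinatorica, 1988.

[P12] G. Pisier, *Grothendieck's Theorem, Past and Present*, Bulletin of the AMS, 2012.

[PJL24] A. Pensia, V. Jog and P.-L. Loh, *Communication-Constrained Hypothesis Testing: Optimality, Robustness, and Reverse Data Processing Inequalities*, IEEE Trans. Information Theory, 2024.

[R98] R. Raz, *A Parallel Repetition Theorem*, SIAM J. Computing, 1998.

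[RV14] D. Russo and B. Van Roy, *Learning to Optimize via Information-Directed Sampling*, NIPS 2014.

[S07] H. U. Simon, *A Characterization of Strong Learnability in the Statistical Query Model*, STACS 2007.

[Sz09] B. Szörényi, *Characterizing Statistical Query Learning: Simplified Notions and Proofs*, ALT 2009.

[Y01] K. Yang, *On Learning Correlated Boolean Concepts Using Statistical Query*, ALT 2001.

[Y05] K. Yang, *New Lower Bounds for Statistical Query Learning*, JCSS, 2005 (manuscript of April 2003).
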